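# A SHORT PROOF OF MORÉ'S THEOREM ON THE GENERALIZED TRUST REGION PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moré characterized the global minimizers of a quadratic function under one quadratic equality constraint, assuming that the constraint function takes both signs and has a nonzero Hessian. We give a short, self-contained proof under the same assumptions. The proof examines signs at four points on a line and then obtains the multiplier as the supremum of a ratio. Regular and singular minimizers are treated together, and neither the Lagrange multiplier rule nor any theorem on pairs of quadratic forms is used. The characterization for a strictly feasible inequality constraint follows by adding a slack variable.

## 1 Introduction

The trust region problem asks for the minimum of a quadratic function over an ellipsoid. Gay [4] and Sorensen [10] showed that, even for a nonconvex objective, its global minimizers are the Kuhn-Tucker points at which the Lagrangian has a positive semidefinite Hessian. Moré [6, Theorem 3.2] extended this result to

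$$\min\{q(x) : c(x) = 0\}, \tag{1.1}$$

where $q$ and $c$ are quadratic functions on $\mathbb{R}^n$ such that $c$ takes both signs and $\nabla^2 c \neq 0$. He also treated the inequality constrained problem

$$\min\{q(x) : c(x) \le 0\}. \tag{1.2}$$

Moré's proof depends on whether the minimizer $x^*$ is regular, that is, on whether $\nabla c(x^*) \ne 0$. Wu and Xia [13, Section 2.1] recently condensed the regular case to a few lines. The singular case needs a separate argument, which Moré based on Finsler's theorem [2] on matrix pencils.

Later proofs pass through the S-lemma with equality. Under the same assumptions on $c$, this lemma says that a quadratic that is nonnegative on the zero set of $c$ becomes nonnegative everywhere when a suitable multiple of $c$ is added. Xia, Wang, and Sheu [14] proved it by homogenization and a case analysis. Nguyen and Sheu [8] found a shorter proof by studying the connected components of quadratic sublevel sets. For related approaches, see Flores-Bazán and Opazo [3] on the convexity of the joint range, Tuy and Tuan [11] on minimax theorems, and the survey of Pólik and Terlaky [9].

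Our purpose is to prove Moré's theorem in full from elementary properties of quadratics in one variable. The results are known; the contribution is the proof. The statement of our only lemma is due to Nguyen and Sheu, and the choice of a multiplier between two families of ratios goes back to the work of Krein and Smuljan [5] on Hermitian forms. The simplification comes from proving the lemma on a single line, with no classification of quadrics.

Section 2 proves the lemma, and Section 3 derives the characterizations for (1.1) and (1.2). Section 4 compares the argument with earlier proofs.

## 2 Preliminaries

A quadratic function is a real polynomial of degree at most two. We write $A = \nabla^2 q$ and $C = \nabla^2 c$ for the constant, symmetric Hessians of $q$ and $c$.

**Lemma 2.1** *Let $c$ and $h$ be quadratic functions on $\mathbb{R}^n$ such that $C \ne 0$ and $h(x) \geq 0$ whenever $c(x) = 0$. If $c(u) < 0 < c(v)$, then $h(u)$ and $h(v)$ are not both negative.*

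**Proof.** Suppose that both are negative. We may assume that $(v-u)^T C (v-u) \neq 0$. Indeed, choose $w$ with $w^T C w \ne 0$ and replace $v$ by $v + \epsilon w$. This expression then becomes a polynomial of degree two in $\epsilon$, so it is nonzero for all small $\epsilon > 0$, while the signs of $c(v)$ and $h(v)$ are preserved.

The polynomial $t \mapsto c(u + t(v-u))$ now has degree exactly two and has opposite signs at $0$ and $1$. It therefore has one root $r \in (0,1)$ and another real root $s \notin [0,1]$. Hence $p(t) = h(u + t(v-u))$ satisfies

$$p(0) < 0, \qquad p(1) < 0, \qquad p(r) \ge 0, \qquad p(s) \ge 0.$$

Since $r$ lies between $0$ and $1$, the function $p$ is not convex. Since either $0$ or $1$ lies between $r$ and $s$, it is not concave. This is impossible for a polynomial of degree at most two in one variable. ■

## 3 Global Minimizers

We can now prove Theorem 3.2 of [6]. Its constraint qualification is that $c$ takes both signs:

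$$\inf\{c(x) : x \in \mathbb{R}^n\} < 0 < \sup\{c(x) : x \in \mathbb{R}^n\}. \tag{3.1}$$

**Theorem 3.1 (Moré)** *Let $q$ and $c$ be quadratic functions on $\mathbb{R}^n$ such that* (3.1) *holds and $C \neq 0$. Then $x^*$ is a global minimizer of* (1.1) *if and only if $c(x^*) = 0$ and, for some $\lambda^* \in \mathbb{R}$,*

$$\nabla q(x^*) + \lambda^* \nabla c(x^*) = 0, \qquad A + \lambda^* C \ \text{ is positive semidefinite}. \tag{3.2}$$

**Proof.** Let $c(x^*) = 0$, and for $\lambda \in \mathbb{R}$ define

$$h_\lambda(x) = q(x) - q(x^*) + \lambda c(x).$$

This quadratic vanishes at $x^*$. By its Taylor expansion at $x^*$, condition (3.2) holds if and only if $h_{\lambda^*} \ge 0$ on $\mathbb{R}^n$. In particular, (3.2) implies that $q(x) \geq q(x^*)$ whenever $c(x) = 0$.

Conversely, let $x^*$ be a global minimizer, so that every $h_\lambda$ is nonnegative where $c(x) = 0$. Where $c(x) \neq 0$ we have

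$$h_\lambda(x) = \big(\lambda - \rho(x)\big)\, c(x), \qquad \rho(x) = \frac{q(x^*) - q(x)}{c(x)}. \tag{3.3}$$

If $c(u) < 0 < c(v)$, then $\rho(v) \le \rho(u)$. Otherwise, any $\lambda$ with $\rho(u) < \lambda < \rho(v)$ would make both $h_\lambda(u)$ and $h_\lambda(v)$ negative, contrary to Lemma 2.1. Points of both kinds exist by (3.1), so

$$\lambda^* = \sup\{\rho(v) : c(v) > 0\}$$

is finite, with $\lambda^* \ge \rho(x)$ where $c(x) > 0$ and $\lambda^* \le \rho(x)$ where $c(x) < 0$. By (3.3), $h_{\lambda^*}$ is nonnegative at all these points as well. Thus $h_{\lambda^*} \geq 0$ on $\mathbb{R}^n$, and (3.2) holds. ■

Each assumption enters at one step, and one-variable versions of the examples in [6] show that neither can be dropped. The condition $C \ne 0$ supplies the second root in Lemma 2.1. It fails for $q(x) = -x^2$ and $c(x) = x$, where $A + \lambda C = -2$ for every $\lambda$. Condition (3.1) makes the supremum finite. It fails for $q(x) = x$ and $c(x) = x^2$, where $\rho(x) = -1/x$ is unbounded above. In both examples $x^* = 0$ is the global minimizer and no multiplier satisfies (3.2).

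The proof also identifies all the multipliers. Under the assumptions of Theorem 3.1, the values of $\lambda^*$ that satisfy (3.2) at a global minimizer are exactly those with

$$\sup\{\rho(v) : c(v) > 0\} \le \lambda^* \le \inf\{\rho(u) : c(u) < 0\}.$$

Moreover, the construction of $\lambda^*$ uses only that $q(x^*)$ is a lower bound for $q$ on the feasible set. With any real lower bound $\gamma$ in its place, it yields $q + \lambda^* c \ge \gamma$ on $\mathbb{R}^n$, whether or not a minimizer exists. This is the S-lemma with equality for constraints that satisfy (3.1) and $C \neq 0$.

We turn to the inequality constrained problem and Theorem 3.4 of [6]. We use a squared slack variable, as do Xia, Wang, and Sheu [14]. As is known from the classical S-lemma [9], the assumption $C \ne 0$ made in [6] is not needed here.

**Theorem 3.2** *Let $q$ and $c$ be quadratic functions on $\mathbb{R}^n$ such that $c(u) < 0$ for some $u$. Then $x^*$ is a global minimizer of* (1.2) *if and only if $c(x^*) \le 0$ and* (3.2) *holds for some $\lambda^* \geq 0$ with $\lambda^* c(x^*) = 0$.*

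**Proof.** Let $c(x^*) \leq 0$ and set $z^* = \sqrt{-c(x^*)}$. Then $x^*$ is a global minimizer of (1.2) if and only if $(x^*, z^*)$ is a global minimizer of

$$\min\{q(x) : c(x) + z^2 = 0,\ x \in \mathbb{R}^n,\ z \in \mathbb{R}\}.$$

The new constraint function takes both signs and has a nonzero Hessian. By Theorem 3.1, $(x^*, z^*)$ is a global minimizer if and only if, for some $\lambda^* \in \mathbb{R}$,

$$\nabla q(x^*) + \lambda^* \nabla c(x^*) = 0, \qquad 2\lambda^* z^* = 0,$$

and the matrix

$$\begin{pmatrix} A + \lambda^* C & 0 \\ 0 & 2\lambda^* \end{pmatrix}$$

is positive semidefinite. These conditions amount to (3.2) together with $\lambda^* \ge 0$ and $\lambda^* c(x^*) = 0$. ■

## 4 Concluding Remarks

The proof of Theorem 3.1 consists of one perturbation, one comparison of four signs, and one supremum. We close by recording what it borrows from earlier proofs and what it removes.

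At a regular minimizer, Moré [6] applies the Lagrange multiplier rule and checks the Hessian on four classes of directions. Wu and Xia [13] replace the four classes with one density argument. The perturbation in Lemma 2.1 is the same device of moving a line until it meets the quadric twice. Their lines pass through $x^*$, however, and at a singular point such a line either lies in the feasible set or meets it only at $x^*$. Moré therefore adds an eigenvector argument to show that $\nabla q(x^*) = 0$ at a singular minimizer. He then applies the semidefinite form of Finsler's theorem, which he deduces from the definite form by a limiting argument. Our lines join points on opposite sides of the constraint, so $\nabla c(x^*)$ plays no role in finding the multiplier. The semidefinite form of Finsler's theorem becomes a consequence: apply Theorem 3.1 to two quadratic forms, with $C$ indefinite and $x^* = 0$.

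For forms, comparing ratios at a positive and a negative vector by means of the neutral vectors in their span is classical; see Krein and Smuljan [5] and Bognár [1]. Transferring the resulting theorem to (1.1) by homogenization introduces zeros of the constraint at infinity, where the sign of the objective must still be established. Xia, Wang, and Sheu [14, Theorem 3] quote the homogeneous theorem and settle this point in five cases. We compare the ratios directly in $\mathbb{R}^n$ and need neither the homogeneous theorem nor these cases.

The closest work is that of Nguyen and Sheu [8], which we describe following the accounts in [7] and [12]. In their terminology, Lemma 2.1 says that $\{c = 0\}$ can separate $\{h < 0\}$ only if $c$ is affine. This is part of their Theorem 1, and their Theorem 2 relates separation to the existence of a multiplier. Their route reduces a quadratic to one of five canonical forms, determines the connected components of its sublevel set, and analyzes the separating function in the resulting coordinates. The two paragraphs that prove Lemma 2.1 replace all three steps. The longer analyses in [8] and [14] also describe the exceptions that arise for affine constraints, which lie outside Theorem 3.1.
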